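# Estimating learnability and learning curves from $o(d)$ samples: one logarithm per gradient step

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many examples are needed to estimate the smallest risk of a norm-bounded linear predictor in $\mathbb R^d$, when nothing is known about the data except $\mathbb E\,xx^\top\preceq I_d$. Learning a nearly optimal predictor takes order $d$ examples. Kong and Valiant (2018) showed that $o(d)$ examples suffice to estimate the optimal risk for the square loss and in a Gaussian logistic model, and left general losses and distributions open. For the hinge and logistic losses, we prove that the minimax error from $n$ examples tends to zero if and only if $d/n$ grows more slowly than every iterated logarithm of $d$. Thus $d/\log^*d$ examples suffice, while $d/\log\log\log d$ do not. Sufficiency holds for every convex Lipschitz loss. It follows from a result on learning curves: the test error of any $T$-step first-order method with bounded Lipschitz updates, trained on $N\ge d$ examples, can be predicted from $d/\log_{(T+1)}d$ examples, where $\log_{(k)}$ is the $k$-fold logarithm. In general it cannot be predicted from $d/(\log_{(T)}d)^5$ examples.

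**Keywords:** learnability, learning curves, sublinear sample size, bias reduction, first-order methods.

## 1 Introduction

Let $z=(x,y)$ be a labelled example with features $x\in\mathbb R^d$ and unknown law $P$. For a loss $\ell$, the *learnability*
$$
\mathrm{OPT}(P)=\min_{\|w\|\le B}\ \mathbb E\,\ell(y,\langle w,x\rangle)\tag{1.1}
$$
measures how well the labels can be fitted by a linear predictor. We work in the regime
$$
\mathbb E\,xx^\top\preceq I_d,\qquad B\text{ fixed},\qquad d\to\infty.\tag{1.2}
$$
For a convex Lipschitz loss and a fixed accuracy, empirical risk minimization finds a nearly optimal predictor from $O(d)$ examples. That many are also necessary (Section 3.1). Before collecting them, one would like to know from a much smaller pilot sample whether the predictor will be any good.

### 1.1 Estimating learnability

Kong and Valiant (2018) showed that this is possible in several models. For the square loss and identity covariance, $O(\sqrt d)$ examples suffice under fourth-moment conditions. For an unknown covariance satisfying (1.2), $d^{1-c(\varepsilon)}$ examples give accuracy $\varepsilon$, provided that $x$ is a linear image of independent coordinates and the labels follow a linear model. They also showed that without a normalization such as (1.2), order $d$ examples are needed.

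Their classification results require Gaussian features and logistic labels. In their discussion of future directions, they ask for extensions to general losses and distributions. They note that their method relies on the geometry of the square loss, and they expect that classification will require stringent assumptions on the data.

### 1.2 Learning curves of iterative algorithms

The same question can be asked of a given training algorithm and a finite training set. For a law $\mu$ on examples, consider the recursion
$$
v_t=\mathbb E_\mu\big[x\,g_t(z,V_{t-1}^\top x)\big],\qquad V_t=[v_1,\dots,v_t]\in\mathbb R^{d\times t},\qquad t\in[T],\tag{1.3}
$$
with known functions $g_t$, where $g_1$ depends on $z$ only. The vectors $v_t$ play the role of gradients, and the iterates of the algorithm are linear combinations of them. The test error is
$$
\Phi(\mu)=\mathbb E_P\,g_{T+1}(z,V_T^\top x).
$$
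Let $P_N$ be the empirical law of $N$ independent examples. The *learning curve* is
$$
r_N(P)=\mathbb E\,\Phi(P_N),\qquad r_\infty(P)=\Phi(P).\tag{1.4}
$$

When $n\ll d$, a gradient computed from $n$ examples can have an error of norm $\sqrt{d/n}\gg1$. The next nonlinearity turns this noise into bias, so running the algorithm on the pilot does not estimate (1.4). The usual remedy is to approximate the nonlinearities by polynomials and estimate moments. It does not apply directly here, because (1.2) controls only two moments of $\langle v,x\rangle$.

### 1.3 Contributions

We address two questions.

- **(Q1)** For which pilot sizes can (1.1) be estimated, with no assumption beyond (1.2)?
- **(Q2)** How far can the learning curve (1.4) of a nonlinear algorithm be extrapolated?

Our results are as follows.

i) For every convex Lipschitz loss, (1.1) can be estimated from $o(d)$ examples. For the hinge and logistic losses, we characterize the pilot sizes that allow consistent estimation (Theorem 2.1 and Corollary 2.2).

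ii) For $T$-step recursions, the largest worst-case saving $d/n$ lies between $\log_{(T+1)}d$ and $(\log_{(T)}d)^5$. Each step therefore costs one logarithm. Convexity is not required (Theorem 2.3).

iii) The upper bounds rest on a general bias reduction result. Any number of independent replicas of a bounded statistic can be imitated, in expectation, by a signed combination of overlapping samples that together use on average less than three times the data of one replica (Theorem 2.4).

iv) The lower bounds rest on a way to hide one bit in a vector. A Lipschitz network of depth $T$ recovers the bit, but a large random set of coordinates does not reveal it (Proposition 2.5).

### 1.4 Related literature

Dicker (2014) and Verzelen and Gassiat (2018) estimate the explained variance in Gaussian linear models. Chen, Liu and Mukherjee (2024) treat generalized linear models with $n\asymp d$. These works, like that of Kong and Valiant, express the target through moments of the data. In distribution-free property testing, Blais, Ferreira Pinto and Harms (2021) prove that testing halfspaces from samples requires nearly as many examples as learning them. Our upper bound concerns the bounded-norm regime (1.2), where it separates testing from learning.

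For discrete distributions, the typical saving is a single logarithm (Valiant and Valiant, 2011). In particular, the number of unseen species can be extrapolated from $n$ to order $n\log n$ observations and no further (Orlitsky, Suresh and Wu, 2016).

Learning curves are usually extrapolated by fitting parametric forms; see Viering and Loog (2023). The recent preprint *How Much Is Left to Learn?* (2027) studies the ill-posedness of this continuation for ridge filters. Luo and Barber (2024) show that black-box inference on the risk of an arbitrary algorithm needs many more examples than the training size. Our estimator uses the structure (1.3), which is a version of the general first-order methods of Celentano, Montanari and Wu (2020).

Several ingredients of the proofs have precedents.

- Perturbing the data and extrapolating in the size of the perturbation is the idea of SIMEX (Cook and Stefanski, 1994).
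- Bellec and Tan (2024) bound the variance of functionals of first-order iterates through operator norms of the Jacobian of the unrolled recursion, for Gaussian designs. Lemma A.2 follows this plan with leave-one-out differences.
- The lower bound uses Widrow's quantization theorem (Widrow, Kollár and Liu, 1996). It is in the spirit of secret sharing with simple reconstruction (Bogdanov, Ishai, Viola and Williamson, 2016).
- Encoding a feedforward network by an energy with geometrically decreasing weights appears in Xie and Seung (2003).

### 1.5 Notation

We write $[n]=\{1,\dots,n\}$ and $u_+=\max(u,0)$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Scalar functions act on vectors entrywise. We set $\log_{(1)}=\log$ and $\log_{(k+1)}=\log\circ\log_{(k)}$. The number of logarithms needed to bring $d$ to at most $1$ is $\log^*d$. Constants $C$ never depend on $d,n,N$ or $P$.

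The *triangle wave* $\tau$ is the $4$-periodic function with $\tau(u)=u$ on $[-1,1]$ and $\tau(u)=2-u$ on $[1,3]$. For an even integer $K\ge2$, let $\tau_K=\tau\cdot\mathbf 1_{[-K,K]}$. Both functions are $1$-Lipschitz.

## 2 Main results

### 2.1 Assumptions

Let $\mathcal P_d$ be the set of laws with $\mathbb E\,xx^\top\preceq I_d$. Let $\mathcal P_d^{\rm b}$ be the subset for which $\|x\|^2\le d$ almost surely. The labels may depend on the features in any way.

**Assumption 2.1.** Each function $\ell(y,\cdot)$ is convex and $1$-Lipschitz, and $\sup_y|\ell(y,0)|<\infty$.

**Assumption 2.2.** The labels are $\pm1$ and $\ell(y,u)=\varphi(yu)$, where $\varphi$ is convex and $1$-Lipschitz and $\sup_u|\varphi(u)-(-u)_+|<\infty$. The function $\psi(s)=2\varphi(s)+\varphi(-s)$ has a unique minimizer $s_*$, and $s_*\neq0$.

Assumption 2.2 holds for the hinge loss with $s_*=1$, and for the logistic loss with $s_*=\log2$.

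**Assumption 2.3.** For $t\in[T+1]$ and every $z$, the function $g_t(z,\cdot)$ is $\zeta$-Lipschitz and bounded by $\zeta$ in absolute value.

### 2.2 The sample size needed to estimate learnability

Define the minimax error
$$
\mathcal E_d(n)=\inf_{\widehat{\mathrm{OPT}}}\ \sup_{P\in\mathcal P_d}\ \mathbb E\big|\widehat{\mathrm{OPT}}-\mathrm{OPT}(P)\big|,
$$
where the infimum is over randomized estimators based on $n$ independent examples.

**Theorem 2.1** (Proof in Appendices C.2 and E.2). *Fix $B>0$ and the loss.*

*(a) Under Assumption 2.1, for every $\varepsilon\in(0,1/2)$ there is an integer $k=O(\varepsilon^{-2}\log(1/\varepsilon))$ such that $\mathcal E_d(n)\le\varepsilon$ for all large $d$ and all $n\ge d/\log_{(k)}d$.*

*(b) Under Assumption 2.2, for every integer $k\ge1$ there is $\varepsilon>0$ such that $\mathcal E_d(n)\ge\varepsilon$ for all large $d$ and all $n\le d/\log_{(k)}d$.*

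The two parts together answer (Q1).

**Corollary 2.2.** *Under Assumption 2.2, $\mathcal E_d(n_d)\to0$ if and only if $d/n_d=o(\log_{(k)}d)$ for every $k$.*

Indeed, under this condition part (a) applies for every $\varepsilon$. If the condition fails for some $k$, then $n_d\le d/\log_{(k+1)}d$ infinitely often, and part (b) applies.

### 2.3 Extrapolation of learning curves

**Theorem 2.3** (Proof in Appendices C.1 and E.1). *Fix $T\ge1$, and let $N=N_d$ satisfy $d\le N\le\infty$.*

*(a) Fix $\zeta,\varepsilon>0$. For all large $d$ and every recursion satisfying Assumption 2.3, there is an estimator $\hat r$ based on $n=\lceil d/\log_{(T+1)}d\rceil$ examples such that*
$$
\sup_{P\in\mathcal P_d^{\rm b}}\mathbb E|\hat r-r_N(P)|\le\varepsilon .
$$

*(b) There are $\zeta,\varepsilon>0$ and a recursion with real labels satisfying Assumption 2.3 for which the following holds. For all large $d$, every estimator based on $n\le d/(\log_{(T)}d)^5$ examples satisfies*
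$$
\sup_{P\in\mathcal P_d^{\rm b}}\mathbb E|\hat r-r_N(P)|\ge\varepsilon .
$$

Informally, removing the bias caused by one nonlinearity exponentiates the variance. After $T$ steps the variance is a tower of height $T$ in $d/n$. Averaging over test points absorbs it as long as this tower is $d^{o(1)}$. Part (b) shows that the tower is a property of the problem.

### 2.4 Imitating independent replicas

With many independent pilots, one could average their gradients and remove the noise before applying the next nonlinearity. The next result achieves the same effect in expectation with a single pilot.

A *table* is a random array $\iota=(\iota(\nu,j))_{\nu\in[J],j\in[R]}$ of positive integers. Its *cost* is the expected number of distinct entries. Let $(\omega_{i,a})_{i\in[m],a\ge1}$ be i.i.d. elements of a measurable space $\Omega$. Let $\iota_1,\dots,\iota_m$ be independent copies of the table, independent of the $\omega_{i,a}$. Define
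$$
S_{\nu,j}=\big(\omega_{i,\iota_i(\nu,j)}\big)_{i\in[m]}.\tag{2.1}
$$
Each $S_{\nu,j}$ is an i.i.d. sample of size $m$, and different samples overlap.

**Theorem 2.4** (Proof in Appendix B). *Let $R=2^r$ with $r\ge1$, and let $\varepsilon\in(0,1)$. There are a table with $R$ columns and cost at most $e$, and real weights $c_1,\dots,c_J$, such that*
$$
\max\Big\{J,\sum_\nu|c_\nu|\Big\}\le M(R,\varepsilon):=\exp\big(e^{Cr^2}\log(e/\varepsilon)\big)
$$
*and the following holds. For every $m$, every law on $\Omega$ and every measurable $F:\Omega^m\to\mathbb C$ with $|F|\le1$,*
$$
\Big|\sum_{\nu}c_\nu\,\mathbb E\prod_{j=1}^RF(S_{\nu,j})-\big(\mathbb EF(S_{1,1})\big)^R\Big|\le\varepsilon.\tag{2.2}
$$

**Remark 2.1.** Randomized truncation (Rhee and Glynn, 2015) also gives small bias at a small expected cost, by occasionally drawing a very large sample. This is of no use with one fixed pilot. In (2.1) the randomization is independent across $i\in[m]$, which is what makes the final estimator concentrate.

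### 2.5 Hiding a bit from a random set of coordinates

**Proposition 2.5** (Proof in Appendix D). *Fix $T\ge1$. There are even integers $K_1,\dots,K_T$ with the following property. For every large integer $p$, there are $D\in[p/2,p]$, orthogonal $D\times D$ matrices $A_1,\dots,A_T$, and laws $\Pi_0,\Pi_1$ on $[-1,1]^D$ such that:*

*(i) Let $u\sim\Pi_b$ with $b\in\{0,1\}$. Set $\hat u^0=u$ and $\hat u^l=\tau_{K_l}(K_lA_l\hat u^{l-1})$. Then $\|\hat u^T-b\mathbf 1\|\le0.1\sqrt D$ with probability at least $0.99$.*

*(ii) Let $j_1,\dots,j_{n'}$ be independent and uniform on $[D]$, with $n'=o(p/(\log_{(T)}p)^4)$. The total variation distance between the laws of $(j_i,u_{j_i})_{i\le n'}$ under $\Pi_0$ and $\Pi_1$ tends to $0$ as $p\to\infty$.*

## 3 Concrete examples

### 3.1 Testing for a large margin

Fix $\gamma,\varepsilon>0$, and take the hinge loss with $B=1/\gamma$. If some unit vector $w$ satisfies $y\langle w,x\rangle\ge\gamma$ almost surely, then $\mathrm{OPT}=0$. If every homogeneous halfspace errs with probability at least $\varepsilon$, then $\mathrm{OPT}\ge\varepsilon$. By Theorem 2.1(a), these cases can be distinguished over $\mathcal P_d$ with $d/\log^*d$ examples.

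Learning takes order $d$ examples. Let $(x,y)=(\sqrt d\,e_j,\sigma_j)$, where $j$ is uniform and $\sigma\in\{\pm1\}^d$ is unknown. The vector $\sigma/\sqrt d$ has margin $1$, but $o(d)$ examples leave almost all of the signs unseen.

### 3.2 Gradient descent for logistic regression

Consider gradient descent with step size $\alpha$ and weight decay $\lambda$,
$$
w_t=(1-\alpha\lambda)w_{t-1}-\alpha v_t,\qquad v_t=\mathbb E_\mu\big[x\,\ell'(y,\langle w_{t-1},x\rangle)\big],\qquad w_0=0.\tag{3.1}
$$
Each $w_t$ is a fixed linear combination of $v_1,\dots,v_t$, so (3.1) has the form (1.3). The same holds with momentum. Assumption 2.3 is satisfied when $\ell'$ and the test loss are bounded and Lipschitz. This covers logistic and Huber regression with a clipped test loss.

### 3.3 Two-layer networks

Consider the network $f(x)=\sum_{a\le q}\beta_a\sigma(\langle w^a,x\rangle)$ with fixed width $q$ and fixed output weights. Assume that $\sigma'$, $\ell'$ and the test loss are bounded and Lipschitz. The gradient in $w^a$ is $\mathbb E_\mu[x\,\ell'(y,f(x))\beta_a\sigma'(\langle w^a,x\rangle)]$. Hence $s$ gradient steps give a recursion with $T=qs$, in which a known initialization enters through the argument $z$ of $g_t$. Theorem 2.3(a) applies, although the objective is not convex and the first layer is trained.

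## 4 Construction and computation of the estimator

Fix $\eta\in(0,1)$ and put $m=\lfloor\eta4^{-T}n\rfloor$. Suppose first that we can draw from both the training law $\mu$ and the test law $P$.

### 4.1 Smoothing the updates

For $t\ge2$, convolve the periodic function $u\mapsto g_t(z,\tau(\eta u)/\eta)$ with a product Fejér kernel of sufficiently high order. This gives a trigonometric polynomial
$$
\tilde g_t(z,u)=\sum_{\xi}a_{t,\xi}(z)e^{\mathrm i\langle\xi,u\rangle}\tag{4.1}
$$
that is bounded by $\zeta$, is $\zeta$-Lipschitz, and is within $\eta$ of $g_t(z,u)$ whenever $\|u\|_\infty\le1/\eta$. The set of frequencies depends only on $(\eta,\zeta,T)$. So does some bound $\Gamma\ge1$ on $\sum_\xi|a_{t,\xi}(z)|$.

### 4.2 Debiasing one step at a time

We recursively define random objects called *slots*, together with an estimate $\hat V_t$ of $V_t$ that is a function of $m$ independent slots of level $t$.

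A slot of level $1$ is an example drawn from $\mu$. We set $\hat V_1=m^{-1}\sum_ix_ig_1(z_i)$ and $M_1=1$.

Given level $t\le T$, let $R_t$ be the smallest power of two with
$$
R_t\ge M_t^2(1+d/m)/\eta^2.
$$
Take the table and weights of Theorem 2.4 for $(R_t,\eta/\Gamma)$, and set $M_{t+1}=\max\{M_t,M(R_t,\eta/\Gamma)\}$. A slot of level $t+1$ has three independent parts: a copy of this table, a sequence of independent slots of level $t$, and a new example. The new example is drawn from $\mu$ if $t<T$ and from $P$ if $t=T$.

From $m$ such slots, form the samples $S_{\nu,j}$ of level-$t$ slots as in (2.1), and put
$$
\bar V_\nu=\frac1{R_t}\sum_{j=1}^{R_t}\hat V_t(S_{\nu,j}),\qquad \hat G_{t+1}(z)=\sum_\nu c_\nu\,\tilde g_{t+1}(z,\bar V_\nu^\top x).\tag{4.2}
$$
With $z_1,\dots,z_m$ denoting the new examples, define
$$
\hat V_{t+1}=\Big[\hat V_t(S_{1,1}),\ \frac1m\sum_{i}x_i\hat G_{t+1}(z_i)\Big]\quad(t<T),\qquad \hat\Phi=\frac1m\sum_i\hat G_{T+1}(z_i).\tag{4.3}
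$$

### 4.3 Running the construction on the pilot

The tables alone determine which examples are read. If a slot of level $t$ reads $\kappa_t$ examples on average, then $\kappa_{t+1}\le e\kappa_t+1\le4\kappa_t$. The expected total is therefore at most $4^Tm\le\eta n$. If more than $n$ examples are requested, which has probability at most $\eta$, we output $\hat r=0$. Otherwise $\hat r$ is $\hat\Phi$ clipped to $[-\zeta,\zeta]$.

For $N=\infty$ we take $\mu=P$. For finite $N$ we take $\mu=P_N$, which can be simulated exactly. To draw from $P_N$, pick a uniform index in $[N]$. If the index is new, assign it an unused pilot example. Return the example assigned to that index. Each draw from $P$ also takes an unused pilot example.

For the pilot size of Theorem 2.3(a), Appendix C.1 shows that (4.2)–(4.3) involve only $d^{o(1)}$ vectors in $\mathbb R^d$. The estimator thus uses $nd^{1+o(1)}$ arithmetic operations and evaluations of the $\tilde g_t$.

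## 5 Discussion

Under a second-moment bound alone, estimating the optimal risk takes asymptotically fewer examples than attaining it, for every convex Lipschitz loss. For the hinge and logistic losses, the saving compatible with consistency is smaller than every iterated logarithm. Any saving of practical size must therefore come from assumptions on the data. Our estimator establishes the information limit, and its guarantee applies only in very large dimension.

Three questions remain open. We have not determined the exact saving for $T$ steps within the range given by Theorem 2.3, nor the best dependence of $k$ on $\varepsilon$ in Theorem 2.1. Finally, our results concern surrogate losses and margin testing, and they do not estimate the smallest misclassification rate over all halfspaces.

# Appendices

## A Intermediate results

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. If $x_1,\dots,x_m\in\mathbb R^d$ are i.i.d. with $\|x_i\|^2\le d$, then
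$$
\mathbb P\Big(\Big\|\frac1m\sum_ix_ix_i^\top\Big\|\ge s\Big)\le d\,e^{-sm/d}\qquad\text{for }s\ge e^2\|\mathbb E\,x_1x_1^\top\|.\tag{A.1}
$$

### A.1 Regularity of the empirical law

Call a law $\mu$ *regular* if $\|x\|^2\le d$ almost surely,
$$
\mathbb E_\mu xx^\top\preceq(3\log d)I_d,\qquad\text{and}\qquad\sup_{\|v\|\le1}\mathbb E_\mu|\langle v,x\rangle|^{3/2}\le C_0 .
$$
Here $C_0\ge1$ is an absolute constant fixed by the next lemma. Every $P\in\mathcal P_d^{\rm b}$ is regular. For regular $\mu$ and bounded $h$, Hölder's inequality gives
$$
\mathbb E_\mu|\langle v,x\rangle|\le C\|v\|,\qquad \|\mathbb E_\mu[xh]\|\le C\|h\|_{L^3(\mu)}\le C\|h\|_\infty^{2/3}(\mathbb E_\mu|h|)^{1/3}.\tag{A.2}
$$

**Lemma A.1.** *Uniformly over $P\in\mathcal P_d^{\rm b}$ and $N\ge d$, the law $P_N$ is regular with probability $1-o(1)$.*

*Proof.* The matrix bound follows from (A.1). For the moment bound we use the PAC-Bayes argument of Langford and Shawe-Taylor (2002).

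Fix $a\in\{2,4,8,\dots\}$ with $a\le\sqrt d$. Put $h_\theta=\mathbf 1\{|\langle\theta,x\rangle|>2a\}$ and $s^2=a^2/(4d\log a)$. For each $\theta$,
$$
\mathbb E\exp\big(N\mathbb E_{P_N}h_\theta-2N\mathbb E_Ph_\theta\big)\le1 .
$$
Integrate over $\theta\sim\mathsf N(0,s^2I)$, and apply Markov's inequality and the Donsker–Varadhan formula. With probability at least $1-\exp(-Na^{-7/4})$, the following holds for all unit $v$, where now $\theta\sim\mathsf N(v,s^2I)$:
$$
\mathbb E_\theta\mathbb E_{P_N}h_\theta\le2\,\mathbb E_\theta\mathbb E_Ph_\theta+\frac1{2s^2N}+a^{-7/4}.
$$
By symmetry of the Gaussian, the left side is at least $\frac12P_N(|\langle v,x\rangle|>2a)$. On the right,
$$
\mathbb E_\theta\mathbb E_Ph_\theta\le a^{-2}+2e^{-a^2/(2s^2d)}=3a^{-2},\qquad \frac1{2s^2N}\le\frac{2\log a}{a^2}.
$$
Hence $P_N(|\langle v,x\rangle|>2a)\le Ca^{-7/4}$ for all unit $v$. For $a>\sqrt d$ this probability is zero. The failure probabilities sum to at most $(\log_2d)e^{-d^{1/8}}$. Since $7/4>3/2$, summing over $a$ bounds the moment. ∎

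### A.2 A variance bound

Consider $Q$ nodes, each with a level in $[T+1]$, and suppose that exactly one node $\star$ has level $T+1$. Write $b\prec a$ if $b$ has a lower level than $a$. Let $\omega_1,\dots,\omega_m$ be i.i.d. For each node $a$, let $z_{a,j}=z_a(\omega_j)$ be an example with a regular law. Define
$$
G_{a,j}=\Psi_a\big(z_{a,j},(\langle\hat v_b,x_{a,j}\rangle)_{b\prec a}\big),\qquad \hat v_a=\frac1m\sum_jx_{a,j}G_{a,j},\qquad Y=\frac1m\sum_jG_{\star,j}.
$$

**Lemma A.2.** *Suppose that each $\Psi_a(z,\cdot)$ is $C^2$, and that its value, gradient norm and Hessian norm are at most $M\ge1$. Then, for a constant $C$ depending only on $T$,*
$$
\operatorname{Var}Y\le m^{-1}\big(CMQ(1+d/m)\log d\big)^C .
$$

*Proof.* Let a superscript $(i)$ denote the quantities obtained by deleting the $i$-th term from every sum over $j$. Then $Y^{(i)}$ does not depend on $\omega_i$. Let $X_a$ be the matrix with rows $x_{a,j}^\top$, and let $\Lambda=\max\{1,\max_a\|X_a\|^2/m\}$. Define $m\times m$ matrices $E_a$ by
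$$
(E_a)_{ji}=G_{a,j}-G_{a,j}^{(i)}+\mathbf 1\{j=i\}G_{a,i}^{(i)}.
$$
Then $\hat v_a-\hat v_a^{(i)}=m^{-1}X_a^\top E_ae_i$ and $Y-Y^{(i)}=m^{-1}\mathbf 1^\top E_\star e_i$.

The matrix $\Delta_{ab}=m^{-1}X_aX_b^\top E_b$ has entries $\langle\hat v_b-\hat v_b^{(i)},x_{a,j}\rangle$, and $\|\Delta_{ab}\|\le\Lambda\|E_b\|$. Expand $\Psi_a$ around the undeleted argument, which does not depend on $i$. This gives
$$
E_a=D_a+\sum_{b\prec a}D_{ab}\Delta_{ab}+\mathrm{Rem}_a,\qquad |(\mathrm{Rem}_a)_{ji}|\le M\sum_{b\prec a}(\Delta_{ab})_{ji}^2,
$$
where $D_a$ and $D_{ab}$ are diagonal with entries at most $M$ in absolute value.

Every row and column of $\Delta_{ab}$ has squared norm at most $\|\Delta_{ab}\|^2$. The Schur test therefore gives $\|\mathrm{Rem}_a\|\le M\sum_{b\prec a}\|\Delta_{ab}\|^2$. Let $e_t$ be the maximum of $1$ and of $\|E_a\|$ over nodes of level at most $t$. We obtain $e_1\le M$ and $e_{t+1}\le3MQ\Lambda^2e_t^2$, so $e_{T+1}\le(3MQ\Lambda)^{C}$.

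By the Efron–Stein inequality,
$$
\operatorname{Var}Y\le\mathbb E\sum_i(Y-Y^{(i)})^2\le m^{-1}\mathbb E\|E_\star\|^2 .
$$
Finally, (A.1) gives $\mathbb P(\Lambda\ge s)\le Qd\,e^{-sm/d}$ for $s\ge3e^2\log d$. This bounds the required moment of $\Lambda$. ∎

## B Proof of Theorem 2.4

We first treat two replicas. Let $\omega,\omega'$ be independent i.i.d. samples of size $m$ from the same law, and let $U_1,\dots,U_m$ be independent and uniform on $[0,1]$. Define $\omega^\rho_i=\omega_i$ if $U_i\le\rho$, and $\omega_i^\rho=\omega_i'$ otherwise.

**Lemma B.1.** *For $\delta\in(0,1]$ and an integer $L\ge1$, there are $\rho_1,\dots,\rho_L\in(1-\delta,1)$ and real $\gamma_1,\dots,\gamma_L$ with $\sum_l|\gamma_l|\le(4e/\delta)^L$ such that, for every bounded complex function $F$,*
$$
\Big|\sum_l\gamma_l\,\mathbb E[F(\omega)F(\omega^{\rho_l})]-(\mathbb EF)^2\Big|\le e^{-\delta L/2}\,\mathbb E|F|^2 .
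$$

*Proof.* Let $F=\sum_{I\subseteq[m]}F_I$ be the Hoeffding decomposition. Then
$$
H(\rho):=\mathbb E[F(\omega)F(\omega^\rho)]=\sum_I\rho^{|I|}\,\mathbb EF_I^2 .
$$
This polynomial satisfies $H(0)=(\mathbb EF)^2$, and $|H|\le\mathbb E|F|^2$ on the closed unit disc.

Put $\rho_l=1-\delta+l\delta/(2L)$, and consider the Blaschke product $\mathcal B(\rho)=\prod_l\frac{\rho_l-\rho}{1-\rho_l\rho}$. Set $\gamma_l=-\mathcal B(0)/(\rho_l\mathcal B'(\rho_l))$. By the residue theorem,
$$
H(0)-\sum_l\gamma_lH(\rho_l)=\frac1{2\pi\mathrm i}\oint_{|\rho|=1}\frac{H(\rho)\mathcal B(0)}{\rho\,\mathcal B(\rho)}\,d\rho .
$$
The error bound follows because $|\mathcal B|=1$ on the circle and $\mathcal B(0)\le(1-\delta/2)^L$. Moreover,
$$
|\gamma_l|\le\prod_{j\ne l}|\rho_j-\rho_l|^{-1}=\frac{(2L/\delta)^{L-1}}{(l-1)!\,(L-l)!}.
$$
These bounds sum to $(4L/\delta)^{L-1}/(L-1)!\le(4e/\delta)^L$. ∎

*Proof of Theorem 2.4.* We square $r$ times, using $\delta=1/r$ and $\varepsilon'=3^{-r}\varepsilon$. At stage $s$ we have a table with $2^s$ columns and the statistic
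$$
F_s=\sum_\nu c_\nu\prod_jF(S_{\nu,j}).
$$
Let $W_s$ bound both the number of rows and $\sum_\nu|c_\nu|$. Stage $0$ has a single entry with weight $1$, and $W_0=1$. The statistic $F_s$ is a function of the $m$ i.i.d. variables $\tilde\omega_i=(\iota_i,(\omega_{i,a})_a)$, and $|F_s|\le W_s$.

Apply Lemma B.1 with $L=\lceil2r\log(W_s^2/\varepsilon')\rceil$. Take independent copies $\iota,\iota'$ of the current table and an independent uniform $U$. The next table has rows $(l,\nu,\nu')$ with weights $\gamma_lc_\nu c_{\nu'}$. The first half of such a row is $2\iota(\nu,\cdot)$. The second half is $2\iota(\nu',\cdot)$ if $U\le\rho_l$, and $2\iota'(\nu',\cdot)-1$ otherwise.

The even and odd indices provide two independent copies of $\tilde\omega$. Hence $F_{s+1}=\sum_l\gamma_lF_s(\tilde\omega)F_s(\tilde\omega^{\rho_l})$, and
$$
|\mathbb EF_{s+1}-(\mathbb EF_s)^2|\le\varepsilon'.
$$
The errors $e_s=|\mathbb EF_s-(\mathbb EF)^{2^s}|$ satisfy $e_0=0$, and $e_{s+1}\le\varepsilon'+3e_s$ as long as $e_s\le1$. Thus $e_r\le\varepsilon$.

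Entries of $\iota'$ appear only if $U>1-\delta$. So each stage multiplies the cost by at most $1+1/r$, and the final cost is at most $e$.

Finally, we may take $W_{s+1}=(4er)^LW_s^2$, which gives $\log(W_{s+1}/\varepsilon')\le15r^2\log(W_s/\varepsilon')$. Therefore $\log W_r\le(15r^2)^r\log(1/\varepsilon')\le e^{Cr^2}\log(e/\varepsilon)$. ∎

## C Proofs of the upper bounds

### C.1 Proof of Theorem 2.3(a)

We use the estimator of Section 4. Constants $C$ depend on $(\zeta,T)$, and constants $C_\eta$ may also depend on $\eta$. We write $o_\eta(1)$ for a quantity that tends to $0$ with $\eta$, uniformly in $d$. In Steps 1–3, $\mu$ is any regular law.

**Step 1: bias.** Put $\hat G_1=g_1$. Then $|\hat G_t|\le\zeta M_t$ for all $t$, and $\hat G_t$ is independent of the examples at which it is evaluated. Conditionally on $\hat G_t$, the last column of $\hat V_t$ has a mean of norm at most $CM_t$, by (A.2), and total variance at most $\zeta^2M_t^2d/m$. Hence
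$$
\mathbb E\|\hat V_t\|_F^2\le CM_t^2(1+d/m)\le C\eta^2R_t .
$$
Let $\delta_t=\|\mathbb E\hat V_t-V_t\|_F$, so that $\delta_1=0$. If $\bar V$ is the average of $R_t$ independent copies of $\hat V_t$, then
$$
\mathbb E\|\bar V-V_t\|_F\le\delta_t+C\eta.\tag{C.1}
$$

Fix $z$. For each frequency $\xi$ in (4.1), apply (2.2) to
$$
F(S)=\exp\big(\mathrm i\langle\xi,\hat V_t(S)^\top x\rangle/R_t\big).
$$
Multiplying by $a_{t+1,\xi}(z)$ and summing over $\xi$ gives
$$
\big|\mathbb E\hat G_{t+1}(z)-\mathbb E\,\tilde g_{t+1}(z,\bar V^\top x)\big|\le\eta\qquad\text{for every }z.\tag{C.2}
$$

Let $\mu'$ be either $\mu$ or $P$. By (A.2) we have $\|V_t\|_F\le C$, and so $\mu'(\|V_t^\top x\|_\infty>1/\eta)\le C\eta$. It follows that
$$
\mathbb E_{\mu'}\big|\tilde g_{t+1}(z,V_t^\top x)-g_{t+1}(z,V_t^\top x)\big|\le C\eta.\tag{C.3}
$$

Now set $h(z)=\mathbb E\hat G_{t+1}(z)-g_{t+1}(z,V_t^\top x)$. By (C.2), $|h|\le2\zeta+1$. By (C.1)–(C.3), (A.2) and the Lipschitz property of $\tilde g_{t+1}$, we have $\mathbb E_{\mu'}|h|\le C(\delta_t+\eta)$. Applying (A.2) once more,
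$$
\delta_{t+1}\le\delta_t+C(\delta_t+\eta)^{1/3}\quad(t<T),\qquad |\mathbb E\hat\Phi-\Phi(\mu)|\le C(\delta_T+\eta).\tag{C.4}
$$
Hence $|\mathbb E\hat\Phi-\Phi(\mu)|=o_\eta(1)$.

**Step 2: size of the weights.** Fix $\eta$ and write $L_j=\log_{(j)}d$. Then $1+d/m\le C_\eta L_{T+1}$. By Theorem 2.4 and the choice of $R_t$, for large $d$,
$$
\log\log M_{t+1}\le C_\eta(\log M_t+L_{T+2})^2.\tag{C.5}
$$
We claim that $\log M_t\le L_{T+2-t}^{o(1)}$ for $t\in[T+1]$. This is clear for $t=1$. Suppose that it holds for some $t\le T$, and put $j=T+2-t\ge2$. The right side of (C.5) is then at most $L_j^{o(1)}$, which is $o(L_j)=o(\log L_{j-1})$. Hence $\log M_{t+1}\le L_{j-1}^{o(1)}$, as claimed.

In particular, $\log M_{T+1}\le(\log d)^{o(1)}$. All the $M_t$ and $R_t$ are therefore $d^{o(1)}$.

**Step 3: variance.** Unfold (4.2)–(4.3), creating one node for each average over $i\in[m]$. The example in the $i$-th term of any such average is a function of the $i$-th slot of level $T+1$, and its law is $\mu$ or $P$. Thus $\hat\Phi$ has the form considered in Lemma A.2.

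The number of nodes satisfies $Q\le\prod_{t\le T}(M_{t+1}R_t+1)=d^{o(1)}$. Each $\Psi_a$ is either $g_1$ or a weighted sum of trigonometric polynomials (4.1) evaluated at averages of its arguments. So we may take $M=C_\eta M_{T+1}=d^{o(1)}$. Since $m=d^{1-o(1)}$, Lemma A.2 gives $\operatorname{Var}\hat\Phi\le d^{-1+o(1)}$.

**Step 4: conclusion.** Steps 1 and 3 and the bound on the number of examples in Section 4.3 give
$$
\mathbb E|\hat r-\Phi(\mu)|\le o_\eta(1)+o(1).
$$
This settles $N=\infty$. For finite $N$, condition on $P_N$ and use Lemma A.1 to obtain the same bound for $\mathbb E|\hat r-\Phi(P_N)|$.

It remains to show that $\Phi(P_N)$ is close to its mean. Let $\tilde\Phi(P_N)$ be the test error of the recursion in which $g_t$ is replaced by $\tilde g_t$ for $t\ge2$. When $P_N$ is regular, (C.3) and (A.2) show that the distance between the two recursions satisfies (C.4). Hence
$$
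\mathbb E|\tilde\Phi(P_N)-\Phi(P_N)|\le o_\eta(1)+o(1).
$$
Apply Lemma A.2 to the smoothed recursion with $m=N$, where $\omega_i$ consists of the $i$-th training example and an independent test example. Since $\tilde\Phi(P_N)$ is the conditional expectation of $Y$ given the training sample, its variance is at most $C_\eta(\log d)^C/N=o(1)$.

Therefore $\mathbb E|\Phi(P_N)-r_N(P)|\le o_\eta(1)+o(1)$. All bounds are uniform in $P$ and $N$, so choosing $\eta$ small completes the proof. ∎

### C.2 Proof of Theorem 2.1(a)

Replacing $\ell(y,u)$ by $\ell(y,Bu)/B$, we may assume $B=1$. It suffices to reach accuracy $C\varepsilon$.

We first truncate and smooth. Replace $x$ by $0$ when $\|x\|^2>d/\varepsilon^2$. This event has probability at most $\varepsilon^2$, so by Cauchy–Schwarz $\mathrm{OPT}$ changes by at most $\varepsilon$. After padding with zeros, the law belongs to $\mathcal P_{d'}^{\rm b}$ with $d'=\lceil d/\varepsilon^2\rceil$. Next, average $\ell(y,\cdot)$ over shifts in $[-\varepsilon,\varepsilon]$. This changes $\mathrm{OPT}$ by at most $\varepsilon$ and makes $\ell'$ Lipschitz with constant $1/\varepsilon$. The resulting risk $\mathcal R(w)$ is convex, $1$-Lipschitz and $(1/\varepsilon)$-smooth.

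For $\lambda>0$, let $w_\lambda$ minimize $\mathcal R(w)+\lambda\|w\|^2/2$, and let $\mathcal V(\lambda)$ be the minimum value. For every $\lambda$ we have $\mathcal V(\lambda)-\lambda/2\le\mathrm{OPT}$. The constrained problem has a Lagrange multiplier $\lambda_*\in[0,1]$, and for $\lambda\ge\lambda_*$,
$$
\mathcal V(\lambda)-\lambda/2\ge\mathrm{OPT}-(\lambda-\lambda_*)/2 .
$$
It therefore suffices to estimate $\mathcal V(\lambda)$ for $\lambda\in\{\varepsilon,2\varepsilon,\dots,\lceil1/\varepsilon\rceil\varepsilon\}$.

The first-order condition is $\lambda w_\lambda=-\mathbb E[x\,\ell'(y,\langle w_\lambda,x\rangle)]$. It gives $\|w_\lambda\|\le1/\varepsilon$ and
$$
\mathcal V(\lambda)=\mathbb E\,\chi(y,\langle w_\lambda,x\rangle),\qquad \chi(y,u)=\ell(y,u)-\tfrac12u\,\ell'(y,u).
$$
Clipping $u$ to $[-\varepsilon^{-3},\varepsilon^{-3}]$ changes this expectation by at most $2\varepsilon^3\|w_\lambda\|^2\le2\varepsilon$. The resulting function $\bar\chi$ is bounded and $C\varepsilon^{-4}$-Lipschitz.

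Run (3.1) with $\mu=P$ and $\alpha=(\lambda+1/\varepsilon)^{-1}$. Then $\|w_T-w_\lambda\|\le(1-\varepsilon^2/2)^T/\varepsilon$, which is at most $\varepsilon^5$ for some $T=O(\varepsilon^{-2}\log(1/\varepsilon))$. With $g_{T+1}=\bar\chi(y,\langle w_T,x\rangle)$, the recursion satisfies Assumption 2.3, and $|r_\infty-\mathcal V(\lambda)|\le C\varepsilon$.

Apply Theorem 2.3(a) with accuracy $\varepsilon^2$ to each grid point. Since $d/\log_{(T+2)}d\ge\lceil d'/\log_{(T+1)}d'\rceil$ for large $d$, the claim holds with $k=T+2$. ∎

## D Proof of Proposition 2.5

Call a Markov kernel $\mathcal K$ *$\eta$-erasing* if there is a probability measure $\mathcal Q$ with $\mathcal K(u,\cdot)\ge(1-\eta)\mathcal Q$ for all inputs $u$. Such a kernel can be simulated by tossing a coin and reading the input only with probability $\eta$. We construct an encoding that turns an $\eta$-erasing observation into one whose parameter is exponentially small in a power of $1/\eta$. We then compose $T$ such encodings.

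### D.1 One encoding step

Let $\varrho$ be an even Schwartz probability density whose characteristic function $\hat\varrho$ is supported in $[-1/2,1/2]$. The normalized square of the Fourier transform of an even smooth bump on $[-1/4,1/4]$ is such a density.

For $u\in[-1,1]$, let $\pi_u$ put mass $4\varrho(u+4j)$ at each point $u+4j$, $j\in\mathbb Z$. By Poisson summation,
$$
\hat\pi_u(s)=\sum_{j\in\mathbb Z}e^{\mathrm i\pi ju/2}\hat\varrho(s-\pi j/2)=\hat\varrho(s)\qquad\text{for }|s|\le1.\tag{D.1}
$$
Thus $\pi_u$ is a probability measure with the same moments as $\varrho$. Also, $\tau$ equals $u$ on the support of $\pi_u$.

Let $K\ge2$ be even and let $k$ be a power of two. Let $H$ be the symmetric orthogonal Walsh–Hadamard matrix of size $k^4$, whose entries are $\pm k^{-2}$. Given $u\in[-1,1]^{k^4}$, draw independent $\theta_j\sim\pi_{u_j}$ and an independent standard Gaussian vector $\xi$. Define
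$$
v=H\theta+\xi/K,\qquad \mathrm{Enc}(u)=\mathrm{clip}_{[-1,1]}(v/K),\qquad \mathrm{Dec}(u')=\tau_K(KHu').
$$

**Lemma D.1.** *(a) For an absolute constant $C_1$ and all $u$, we have $k^{-4}\,\mathbb E\|\mathrm{Dec}(\mathrm{Enc}(u))-u\|^2\le C_1^2/K^2$.*

*(b) For $k\ge k_0(K)$ and every set $I$ of at most $k$ coordinates, the kernel $u\mapsto\mathrm{Enc}(u)_I$ is $e^{-k}$-erasing.*

*Proof.* (a) The $\theta_j$ are independent and centred with bounded fourth moments. Hence $\mathbb Ev_j^4\le C$ and $\mathbb E(|v_j|-K)_+^2\le C/K^2$. Since $H$ is orthogonal and $H^2$ is the identity,
$$
k^{-4}\,\mathbb E\|KH\,\mathrm{Enc}(u)-\theta\|^2\le C/K^2.
$$
The function $\tau_K$ is $1$-Lipschitz. Moreover $\tau_K(\theta_j)=u_j$ unless $|\theta_j|>K$, an event of probability at most $C/K^2$. This proves (a).

(b) We may assume $|I|=k$, and it suffices to consider $v_I$. For $s$ supported on $I$, its characteristic function is
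$$
e^{-\|s\|^2/(2K^2)}\prod_j\hat\pi_{u_j}\big((Hs)_j\big).
$$
Since $|(Hs)_j|\le k^{-3/2}\|s\|$, equation (D.1) shows that this does not depend on $u$ when $\|s\|\le k^{3/2}$. By Fourier inversion, the densities $f_u$ of $v_I$ satisfy
$$
\|f_u-f_0\|_\infty\le\frac2{(2\pi)^k}\int_{\|s\|>k^{3/2}}e^{-\|s\|^2/(2K^2)}\,ds\le2K^ke^{-k^3/(4K^2)}=:\delta .
$$
So $(f_0-\delta)_+$ is a common minorant of all the $f_u$. Integrating it over $[-e^k,e^k]^k$ and using Chebyshev's inequality, its mass is at least
$$
1-Cke^{-2k}-\delta(2e^k)^k .
$$
This exceeds $1-e^{-k}$ for large $k$. ∎

### D.2 Composition

Choose the even integers $K_T,K_{T-1},\dots,K_1$, in this order, so that
$$
C_1\sum_{l=1}^TK_l^{-1}\prod_{l'>l}K_{l'}\le0.01.\tag{D.2}
$$
Let $k_T$ be the smallest power of two that is at least $2\log_2p$. Recursively, let $k_{l-1}$ be the smallest power of two that is at least $4\log_2k_l$. Then
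$$
k_l\asymp\log_{(T+1-l)}p,\qquad 2^{-k_{l-1}}\le k_l^{-4}.
$$
Let $D$ be the largest multiple of $\prod_lk_l^4$ that is at most $p$, so that $D\ge p/2$ for large $p$. Arrange the $D$ coordinates in arrays of shape $k_1^4\times\dots\times k_T^4$. Let $A_l$ apply the Hadamard matrix to every line along axis $l$.

Start from $u^T=b\mathbf 1$. Obtain $u^{l-1}$ from $u^l$ by applying $\mathrm{Enc}$, with parameters $(K_l,k_l)$, independently to each line along axis $l$. Let $\Pi_b$ be the law of $u^0$.

*Proof of (i).* Let $e_l=(D^{-1}\mathbb E\|\hat u^l-u^l\|^2)^{1/2}$. The $l$-th decoder is $K_l$-Lipschitz, so Lemma D.1(a) gives $e_l\le K_le_{l-1}+C_1/K_l$, with $e_0=0$. By (D.2), $e_T\le0.01$. Markov's inequality gives (i).

*Proof of (ii).* We may assume $n'\to\infty$. Replace the $n'$ draws by a Poisson number with mean $2n'$, which exceeds $n'$ with probability $1-o(1)$. Each coordinate is now observed independently, with probability at most $2n'/D\le k_1^{-4}$ for large $p$.

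An *$l$-box* is a set of coordinates obtained by letting the first $l$ indices of an array vary and fixing the others. Given $u^l$, the observations in different $l$-boxes are independent, and each depends only on the restriction of $u^l$ to its own box. We show by induction on $l\ge1$ that the kernel from this restriction to the observations in the box is $2^{-k_l}$-erasing.

An $l$-box consists of $k_l^4$ boxes of level $l-1$. Each of these has a $k_l^{-4}$-erasing kernel, directly if $l=1$ and by the induction hypothesis otherwise. Toss their coins, and let $I\subseteq[k_l^4]$ be the set of sub-boxes that read their input. This set is independent of $(u^l,u^{l-1})$, and
$$
\mathbb P(|I|>k_l)\le1/(k_l+1)!\,.
$$
Given $I$, the observations depend on $u^l$ only through the entries of $u^{l-1}$ in positions $I$ on each line along axis $l$. The box contains at most $k_l^{4T}$ such lines, and they are encoded independently. By Lemma D.1(b), the kernel of the box is erasing with parameter at most
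$$
\frac1{(k_l+1)!}+k_l^{4T}e^{-k_l}\le2^{-k_l}
$$
for large $p$. This completes the induction.

There are at most $p$ boxes of level $T$. The total variation distance in the Poisson model is therefore at most $p\,2^{-k_T}\le1/p$. ∎

## E Proofs of the lower bounds

### E.1 Proof of Theorem 2.3(b)

Apply Proposition 2.5 with $p=\lfloor d/\sqrt{\log_{(T)}d}\rfloor$. Split $TD\le d$ of the feature coordinates into blocks $0,\dots,T-1$ of size $D$.

Given $u\in[-1,1]^D$, generate an example from a uniform pair $(l,j)\in\{0,\dots,T\}\times[D]$ as follows. If $l\ge1$, block $l-1$ of $x$ equals $\frac{\sqrt D}2A_l^\top e_j$. If $l\le T-1$, block $l$ equals $\frac{\sqrt D}2e_j$. All other coordinates are zero. The label is $y=u_j$ if $l=0$ and $y=l+1$ otherwise, so it determines $l$.

Call this law $P_u$. We have $\|x\|^2\le D$. For a vector $w$ with blocks $w_0,\dots,w_{T-1}$, and with nonexistent blocks read as zero,
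$$
\mathbb E\langle w,x\rangle^2=\frac1{4(T+1)}\sum_{l=0}^T\|A_lw_{l-1}+w_l\|^2\le\|w\|^2 .
$$
Hence $P_u\in\mathcal P_d^{\rm b}$. Define
$$
g_1=y\,\mathbf 1\{l=0\},\qquad g_{t+1}=\mathbf 1\{l=t\}\,\tau_{K_t}\big(4(T+1)K_t\langle v_t,x\rangle\big)\quad(t\in[T]).
$$
Assumption 2.3 holds with $\zeta$ depending only on $T$.

Take $\mu=P_u$. By induction, $v_t$ equals $\hat u^{t-1}/(2(T+1)\sqrt D)$ in block $t-1$ and vanishes in all later blocks. Consequently, an example of type $(t,j)$ has $4(T+1)\langle v_t,x\rangle=(A_t\hat u^{t-1})_j$, and
$$
(T+1)\,r_\infty(P_u)=D^{-1}\mathbf 1^\top\hat u^T .
$$

For finite $N$, let $v_t^N$ and $V_t^N$ be computed from the empirical law $P_N$ of $P_u$. Then
$$
v_t^N-v_t=(\mathbb E_{P_N}-\mathbb E_{P_u})\big[x\,g_t(z,V_{t-1}^\top x)\big]+\mathbb E_{P_N}\big[x\big(g_t(z,(V^N_{t-1})^\top x)-g_t(z,V_{t-1}^\top x)\big)\big].
$$
The first term has mean squared norm at most $\zeta^2D/N=o(1)$. When $P_N$ is regular, (A.2) bounds the second by $C\|V_{t-1}^N-V_{t-1}\|_F^{1/3}$. By Lemma A.1 and induction, $r_N(P_u)-r_\infty(P_u)\to0$ uniformly in $u$.

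Thus, under $\Pi_b$, the quantity $(T+1)r_N(P_u)$ is within $0.2$ of $b$ with probability at least $0.99$. An estimator with maximal expected error below $0.01/(T+1)$ would then identify $b$ with probability at least $0.95$. But each example can be generated from one uniformly chosen coordinate of $u$, and $n=o(p/(\log_{(T)}p)^4)$. This contradicts Proposition 2.5(ii). ∎

### E.2 Proof of Theorem 2.1(b)

The function $\varphi(B\,\cdot)/B$ also satisfies Assumption 2.2, so we may take $B=1$. Apply Proposition 2.5 with $T=k+1$ and $p=\lfloor cd\rfloor$, where $c>0$ is a small constant depending on $T$. We show that the bit $b$ is determined by the values of $\mathrm{OPT}$ at a bounded number of laws built from $u$.

**Step 1: the decoder as a network of clipped units.** Let $\sigma=\mathrm{clip}_{[0,1]}$. Then $u=\sigma(u)-\sigma(-u)$, and
$$
\tau_K(s)=\sum_{a=-K}^{K-1}\big(\tau_K(a+1)-\tau_K(a)\big)\,\sigma(s-a).
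$$
The decoder can therefore be written as a network
$$
s_0=c_0=(u,-u),\qquad h_l^\circ=\sigma(s_l),\qquad s_l=W_lh_{l-1}^\circ+c_l\quad(1\le l\le T+1),
$$
with $s_{T+1}=\hat u^T$. Each layer has at most $CD$ units, and $\|W_l\|\le C$ and $\|c_l\|_\infty\le C$. Only $c_0$ depends on $u$.

**Step 2: the network as a convex program.** The function $h\mapsto h^2/2+(s-h)_+$ is minimized at $\sigma(s)$. Its minimum value $q(s)$ is convex and $1$-Lipschitz in $s$, with $q(0)=0$ and $q(1)=1/2$.

For $\vartheta\in(0,1)$ and $0\le t\le T+1$, define
$$
F_t(h_0,\dots,h_t)=\sum_{l=0}^t\frac{\vartheta^l}D\Big[\frac{\|h_l\|^2}2+\mathbf 1^\top(W_lh_{l-1}+c_l-h_l)_+\Big],\qquad \mathcal V_t=\min F_t,
$$
where $W_0h_{-1}=0$. In the norm $\|\cdot\|/\sqrt D$, the function $F_t$ is $\vartheta^t$-strongly convex.

Minimizing $F_{t+1}$ over its last argument gives $h_{t+1}=\sigma(W_{t+1}h_t+c_{t+1})$. What remains is $F_t+\vartheta^{t+1}Q_{t+1}$, where
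$$
Q_{t+1}=D^{-1}\mathbf 1^\top q(W_{t+1}h_t+c_{t+1})
$$
is convex and $C$-Lipschitz in the same norm. Adding this term moves the minimizer of $F_t$ by at most $C\vartheta$. By induction, the minimizer of $F_t$ is within $C\vartheta$ of $(h_0^\circ,\dots,h_t^\circ)$, where $C$ depends only on $T$.

The ratio $(\mathcal V_{T+1}-\mathcal V_T)/\vartheta^{T+1}$ lies between the values of $Q_{T+1}$ at the minimizers of $F_{T+1}$ and of $F_T$. It is therefore within $C\vartheta$ of $D^{-1}\mathbf 1^\top q(\hat u^T)$. Fix $\vartheta$ small enough that, under $\Pi_b$, with probability at least $0.99$,
$$
\Big|\frac{\mathcal V_{T+1}-\mathcal V_T}{\vartheta^{T+1}}-\frac b2\Big|\le0.15.\tag{E.1}
$$
From now on, constants may depend on $\vartheta$.

**Step 3: from the penalty to a constraint.** Fix $t\in\{T,T+1\}$ and substitute $w=(\vartheta^{l/2}h_l/\sqrt D)_{l\le t}$. Let $\mathcal I$ be the set of units in layers $0,\dots,t$, so that $|\mathcal I|\le CD$. Then
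$$
F_t=\frac{\|w\|^2}2+\frac{|\mathcal I|}D\,\mathcal L(1,w),\qquad \mathcal L(\alpha,w)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\big(\alpha\gamma_i-\langle a_i,w\rangle\big)_+ .
$$
Here $|\gamma_i|\le C$ and $|\mathcal I|^{-1}\sum_ia_ia_i^\top\preceq CI$. The vectors $a_i$ are known. The offsets $\gamma_i$ are also known, except in layer $0$, where they equal $\pm u_j$.

Since $F_t(0)\le C$, the minimizer has norm at most $C$. Hence
$$
\mathcal V_t=\min_{0\le\rho\le C}\Big\{\frac{\rho^2}2+\frac{|\mathcal I|}D\,\mathcal W(\rho)\Big\},\qquad \mathcal W(\rho)=\min_{\|w\|\le1}\mathcal L(1,\rho w).
$$
The function $\mathcal W$ is nonincreasing. So $\mathcal V_t$ is determined, to any fixed accuracy, by the values of $\mathcal W$ on a finite grid that does not depend on $d$.

**Step 4: realizing $\mathcal W(\rho)$ as a learnability.** Let $\kappa\ge1$ be a large constant and let $\beta>0$ be small. Define a law with $y=1$ and
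$$
x=\begin{cases}(\kappa,0)&\text{with probability }2\beta,\\ (-\kappa,0)&\text{with probability }\beta,\\ \kappa\,(-\kappa\gamma_i/s_*,\ \rho a_i),\ \ i\text{ uniform in }\mathcal I,&\text{with probability }\beta/\kappa^2,\\ 0&\text{otherwise.}\end{cases}
$$
The dimension $1+|\mathcal I|$ is at most $d$ when $c$ is small. For $\beta=1/(C\kappa^2)$, this law belongs to $\mathcal P_d$.

Write the predictor as $(s/\kappa,w)$. By Assumption 2.2, its risk is
$$
c_*+\beta\big[\psi(s)+\kappa^{-1}\mathcal L(s/s_*,\rho w)+O(\kappa^{-2})\big],\qquad c_*=(1-3\beta-\beta/\kappa^2)\varphi(0),
$$
uniformly in $(s,w)$. We claim that, as $\kappa\to\infty$,
$$
\frac\kappa\beta\big(\mathrm{OPT}-c_*-\beta\psi(s_*)\big)\longrightarrow\mathcal W(\rho),\tag{E.2}
$$
uniformly in $d$, $u$ and $\rho\le C$.

For the upper bound, take $s=s_*$. The admissible radius for $w$ is then $(1-s_*^2/\kappa^2)^{1/2}$, which tends to $1$, and $\mathcal L$ is $C$-Lipschitz.

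For the lower bound, every admissible predictor satisfies $\mathcal L(s/s_*,\rho w)\ge\mathcal W(\rho)-C|s-s_*|$. Since $\psi$ is convex with a unique minimizer,
$$
\inf_s\big\{\kappa(\psi(s)-\psi(s_*))-C|s-s_*|\big\}\longrightarrow0 .
$$
This proves (E.2).

**Step 5: conclusion.** Fix a sufficiently fine grid and a sufficiently large $\kappa$. By Steps 3 and 4, there are an integer $q_0$ and a number $\varepsilon_0>0$, both independent of $d$ and $u$, with the following property. The values of $\mathrm{OPT}$ at $q_0$ of the above laws, each known to within $\varepsilon_0$, determine the ratio in (E.1) to within $0.05$.

Suppose that $\mathcal E_d(n)<\varepsilon:=\varepsilon_0/(100q_0)$ for some $n\le d/\log_{(k)}d$. By Markov's inequality and (E.1), $n$ examples from each of these laws identify $b$ with probability at least $0.98$. Each example can be generated from at most one uniformly chosen coordinate of $u$. The number of coordinates used is thus at most
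$$
q_0n=o\big(p/(\log_{(k+1)}p)^4\big).
$$
For large $d$ this contradicts Proposition 2.5(ii). Hence $\mathcal E_d(n)\ge\varepsilon$. ∎
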